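# Small linear descriptions of the outcome set in convex multiplicative programming with up to four factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The outcome set of a convex multiplicative problem is described by a semi-infinite linear system, and in general a power of $1/\epsilon$ of its inequalities is needed for accuracy $\epsilon$. We show that auxiliary variables reduce this number to a quasi-polynomial in the input length and $\log(1/\epsilon)$, provided that there are at most four factors, scaled to $[0,1]$, and that their weighted sums can be minimized in polynomial time. This follows from an exact result: rational polyhedra in $\mathbb R^4$ with polynomial-time separation have extended formulations of quasi-polynomial size, computable in quasi-polynomial time. A fixed problem with five factors needs $\epsilon^{-1/6}$ inequalities for small $\epsilon$, so four is the exact limit.

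**Keywords** Multiplicative programming · Outcome space · Extended formulations · Convex analysis

## 1 Introduction

This paper studies the number of linear inequalities needed to represent a convex multiplicative problem in its outcome space. Many algorithms for minimizing a product of $m$ convex functions replace the set of attainable outcomes by a polyhedron [3,15]. Oliveira and Ferreira [20] write that set as a semi-infinite system, with one inequality for each weighted sum of the factors, and select deepest cuts to keep the polyhedron small.

No selection rule keeps it small in general. A positively curved outcome set needs order $\epsilon^{-(m-1)/2}$ cuts [6], and outer approximation can attain this order [2]. Auxiliary variables may do much better. Ben-Tal and Nemirovski [4] approximate a disc with $O(\log(1/\epsilon))$ inequalities, and certain cyclic polytopes of fixed dimension have formulations of polylogarithmic size [5]. These constructions depend on symmetry or algebraic structure. The bounds for arbitrary polygons [23] and for random polytopes [16] are powers of the number of vertices.

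We ask whether an efficient solver for the weighted sums is by itself enough for a small formulation. Some hypothesis is necessary, because there are $n$-gons with coordinates $O(n^2)$ that need $\Omega(\sqrt{n/\log n})$ inequalities [10]. In growing dimension the answer is negative, as the matching polytope [21] and the semidefinite cone [9] show. There, efficient optimization has been related to *virtual* formulations, which are differences of two linear programs [25].

We prove that the answer is positive, with quasi-polynomial size, for $m\le4$, and negative for $m=5$. The main case is $m=4$. Its geometric core is a dichotomy: if a point nearly satisfies a valid inequality with equality, then one of the two belongs, approximately, to a short list computable from the other. A Sherali–Adams relaxation [22] turns this into a linear program. The idea of stopping errors from multiplying along a circuit, in such relaxations, comes from the no-signaling proofs of Kalai, Raz and Rothblum [13]; see also [12]. We prove the version that we need.

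Section 2 states the results and introduces a rounding scheme. The formulation is constructed in Sect. 3. Section 4 treats convex problems and five factors, and Sect. 5 concludes.

*Notation.* The maximum norm is $|\cdot|$, $\square:=[-1,1]^5$, and $\mathbf 1$ is the vector of ones. The dual of a cone $\mathcal C$ is $\mathcal C^*$. We write $a\lesssim b$ for $a=O(b)$. Logarithms are to base two.

## 2 Preliminary results

Consider the problem

$$(P_M)\qquad \text{minimize }\prod_{i=1}^m f_i(x)\quad\text{subject to }x\in\Omega,$$

where $\Omega$ is compact and convex and the $f_i$ are continuous and convex, with values in $[0,1]$. Let $\gamma(w)$ be the optimal value of

$$(P_W)\qquad \text{minimize }\langle w,f(x)\rangle\quad\text{subject to }x\in\Omega .$$

By [20], $(P_M)$ amounts to minimizing $\prod_i y_i$ over

$$\mathcal F:=f(\Omega)+\mathbb R^m_+=\{y:\langle w,y\rangle\ge\gamma(w)\ \text{ for all }w\ge0\}.$$

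A *formulation* of a polyhedron $P$ is a linear system whose solution set projects onto $P$. Its *size* is the number of inequalities. It is an *$\epsilon$-formulation* of $\mathcal F$ if $\mathcal F\subset P\subset\mathcal F-\epsilon\mathbf 1$.

**Theorem 1** *Consider a class of nonempty rational polyhedra $P\subset\mathbb R^m$, $m\le4$, with a polynomial-time separation algorithm. Suppose that $P$ is specified by a string of length $s$ and is defined by inequalities of encoding length at most $s$. Then a formulation of $P$ of size $2^{O(\log^4s)}$ can be computed in time $2^{O(\log^4s)}$.*

**Theorem 2** *Consider a class of problems $(P_M)$ with $m\le4$, specified by strings of length $s$. Suppose that the outcome of some $\delta$-optimal solution of $(P_W)$ can be computed to within $\delta$ in time polynomial in $s$, the length of $w$ and $\log(1/\delta)$. Then an $\epsilon$-formulation of $\mathcal F$ can be computed with size and time $2^{O(\log^4(s+\log(1/\epsilon)))}$.*

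**Theorem 3** *There is a fixed problem with $m=5$, satisfying the other hypotheses of Theorem 2, whose $\epsilon$-formulations have size at least $\epsilon^{-1/6}$ for all small $\epsilon$.*

We use three standard facts [11,17]. Separation and optimization over rational polyhedra are polynomially equivalent. In fixed dimension, polytopes can be approximated by ellipsoids within a constant factor in polynomial time. Integer programming in fixed dimension is polynomial.

By homogenization, it suffices to prove Theorem 1 for a cone $\mathcal C\subset\mathbb R^5$. Its hypotheses pass, with $O(s)$ in place of $s$, to $\mathcal C^*$ and to $M\mathcal C$ for invertible $M$ of length $O(s)$. Theorems 4–6 apply to all these cones. Every computation uses a fixed deterministic algorithm.

Let $\tau$ be a power of two below a small absolute constant, with $\Delta:=\log(1/\tau)=O(s)$. For $y\in\mathcal C\cap\square$ define the norm

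$$\|d\|_y:=\max\Big(|d|,\ \tau^{-1}\max\{|\langle d,w\rangle| : w\in\mathcal C^*\cap\square,\ \langle y,w\rangle\le\tau\}\Big).$$

Its balls are versions of Macbeath regions [8]. For $y'\in\mathcal C\cap\square$ and $K\ge1$, rescaling $w$ shows that $\|y'\|_y\le K$ is equivalent to

$$\langle y',w\rangle\le K\max(\langle y,w\rangle,\tau|w|)\quad\text{for all }w\in\mathcal C^*.\tag{1}$$

We then say that $y$ *$K$-dominates* $y'$ at scale $\tau$. Domination persists at larger scales, is transitive with multiplied constants, and implies $\|\cdot\|_y\le K\|\cdot\|_{y'}$.

Let $\mathcal U$ be the set of upper triangular matrices whose diagonal entries are powers of two and in which $U_{ij}$ is an integer multiple of $U_{jj}$. A *$\tau$-name* of $y$ is a pair $(U,z)\in\mathcal U\times\mathbb Z^5$ such that

$$\|d\|_y\le|Ud|\le C_1\|d\|_y\ \text{ for all }d,\qquad |4Uy-z|\le1,$$

where $C_1$ is a suitable constant. Its *representative* $\hat y$ is the lexicographically least point of $\mathcal C\cap\square$ with $|4U\hat y-z|\le1$.

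**Theorem 4**

i) *Every $y\in\mathcal C\cap\square$ has a $\tau$-name, of length $O(\Delta)$, computable in polynomial time for rational $y$. The points $y$ and $\hat y$ 2-dominate each other. If $w\in\mathcal C^*\cap\square$ and $\langle y,w\rangle\le\tau$, then $|U^{-T}w|\le\tau$.*

ii) *Given a rational two-dimensional subspace and a constant $K$, one can list in polynomial time $O(\Delta^2)$ pairs that include all $\tau$-names of all points of $\mathcal C\cap\square$ within $K\tau$ of the subspace.*

*Proof* i) An approximating ellipsoid gives a triangular matrix that represents the norm up to constants. Rescale its rows so that the diagonal entries are powers of two. Then correct each row from left to right by adding multiples in $[0,1)$ of later rows. Both operations lose only constant factors.

We have $\|\hat y-y\|_y\le1/2$, that is, $|\langle\hat y-y,w\rangle|\le\frac12\max(\langle y,w\rangle,\tau|w|)$ on $\mathcal C^*$. This gives both dominations. The last claim follows from $|\langle d,w\rangle|\le\tau|Ud|$.

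ii) Call two points *equivalent* if they $O(1)$-dominate each other. Let $U$ come from a name of one of them. A name of the other has bounded $z$ and matrix $GU$, with $G$ and $G^{-1}$ bounded and triangular. The diagonal of $G$ has $O(1)$ possible values. Given the entries to its left, $G_{ij}$ lies in a progression of difference $G_{jj}$. So there are $O(1)$ candidates, and it suffices to list a point equivalent to $y$.

If $|y|\lesssim\tau$, take $0$. Otherwise choose a well-conditioned basis $z_0,z_1$ of the subspace. Up to order and signs, some multiple of $y$ by a factor in $[1/2,1]$ is within $C\tau$ of $z(t):=a(z_0+tz_1)$, where $|t|\le1$ and $a$ is one of $O(\Delta)$ powers of two.

Let $I$ be the interval of $t\in[-1,1]$ for which $z(t)$ is within $C\tau$ of $\mathcal C\cap\square$. For $w\in\mathcal C^*$, the function $\langle z(t),w\rangle+6C\tau|w|$ is affine and nonnegative on $I$. Its values are therefore comparable at parameters having comparable distances to both ends. Take the two ends of $I$ and the parameters at distances $2^{-i}|I|$ from them, $1\le i\le\Delta$. For each, list a point of $\mathcal C\cap\square$ within $C\tau$ of $z(t)$. By (1), one of these is equivalent to $y$. □

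## 3 The lifted outcome space approach

It is convenient to speak of two players. Alice holds a point $y\in\mathcal C$, and Bob holds a valid inequality $w\in\mathcal C^*$.

### 3.1 Localization problem

**Theorem 5** *To rational $y\in\mathcal C\cap\square$ and $w\in\mathcal C^*\cap\square$ one can assign lists $L_\tau(y)$ and $L_\tau(w)$ of size $\Delta^{O(\log\Delta)}$, computable in polynomial time per entry, with the following property. If $\langle y,w\rangle\le\tau^{40}$, then $L_\tau(w)$ contains all $\tau$-names of $y$, or $L_\tau(y)$ contains all $\tau$-names of $w$.*

*Proof* We describe a procedure for Bob; Alice uses its mirror image. Each guesses $O(\log^2\Delta)$ bits, and the lists are obtained by trying all guesses. By Theorem 4, it suffices that for the right guesses one player finds a two-dimensional subspace within $O(\tau)$ of the other's vector.

*Normalization.* We may assume $|y|,|w|>\tau$. There are distinct indices $i,j$ with $|y_i|\ge|y|/5$ and $|w_j|\ge|w|/5$. Indeed, if the largest coordinates share an index, the other four products must nearly cancel theirs. After guessing indices and signs, and rescaling,

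$$y=(1,y_1,y_2,y_3,y_4),\qquad w=(w_0,w_1,w_2,w_3,1),\qquad\langle y,w\rangle\le\sigma,$$

where $\ell:=\tau^6$ and $\sigma:=\ell^6$. Let $X\subset\mathcal C$ and $W\subset\mathcal C^*$ be the sets of vectors of these forms with norm at most 5. Put

$$N:=\{y'\in X:\langle y',w\rangle\le\sigma\},\qquad N':=\{w'\in W:\langle y,w'\rangle\le\sigma\}.$$

Bob knows $N$ and Alice knows $N'$. Write $\xi$ and $\eta$ for coordinates 1–3 of $y'-y$ and $w'-w$. On $N\times N'$,

$$|\langle y',w'\rangle-\langle\xi,\eta\rangle|\le2\sigma,\qquad\text{hence}\qquad\langle\xi,\eta\rangle\ge-2\sigma.\tag{2}$$

On $N$, coordinate 4 is determined by the others up to $\sigma$. So if $y$ is within $\tau$ of an end of the range of two of the coordinates 1–3 on $N$, Bob can guess a line within $O(\tau)$ of $y$. The same holds for Alice. Otherwise each player has two coordinates with margin $\tau$ on both sides. After a common permutation, $N$ contains points with $\xi_1=\pm\tau$, and $N'$ contains points with $\eta_3=\pm\tau$.

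*Reduction to the plane.* Call $(\xi_1,\xi_2)$ the *shadow* of $y'$, and $(\eta_3,\eta_2)$ the shadow of $w'$. Let $\Pi$ be the shadow of $N$. Bob knows $\Pi$ up to translation.

It suffices for him to find a line within $\tau^2$ of the origin. He then takes the points of $N$ whose shadows are within $\tau^2$ of that line, and joins two that are extreme in its direction. The segment contains a point with shadow $O(\tau^2)$. By (2) with $\eta_3=\pm\tau$, this point is within $O(\tau)$ of $y$.

If the section $\xi_1=0$ of $\Pi$ has length at most $\tau^2$, the chord joining a leftmost and a rightmost point is such a line. So assume that this section, and Alice's analogous one, are longer. Choose $\xi^0$ from $N$ with $\xi^0_1=0$ and $|\xi^0_2|$ maximal. Choose $\eta^0$ from $N'$ with $\eta^0_3=0$ and $|\eta^0_2|$ maximal. By (2), $\xi^0_2$ and $\eta^0_2$ have the same sign, which we may take positive. Define

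$$F(\xi):=\frac{\langle\xi,\eta^0\rangle}{\eta_2^0}=\xi_2+\theta\xi_1,\qquad G(\eta):=\frac{\langle\xi^0,\eta\rangle}{\xi_2^0}=\eta_2+\theta'\eta_3 .$$

On $N$ and $N'$, these functions lie between $-O(\sigma/\tau^2)$ and $O(\tau^{-2})$.

Let $\xi^\pm$ minimize $F$ over $N$ subject to $\xi_1=\pm\ell$, and put

$$\kappa:=\ell^{-1}\max(F(\xi^+),F(\xi^-),\ell^2).$$

Convexity gives $\ell\le\kappa\lesssim\tau^{-3}$. Define $\eta^\pm$ and $\kappa'$ likewise.

*It suffices for Bob to find $\theta$ to within $O(\kappa)$.* If $F(\xi^+)=\kappa\ell$, convexity gives $F\ge\kappa\xi_1$ wherever $\xi_1\ge\ell$. Hence $F-t\xi_1\ge-O(\tau^3)$ on $\Pi$ for $0\le t\le\kappa$. The case of $\xi^-$ is symmetric, and if $\kappa=\ell$ the same bound is immediate. So there is an interval of length $\kappa$, with endpoint $\theta$, on which every $\theta_1$ gives a suitable supporting line $\xi_2+\theta_1\xi_1=\min_\Pi$. Bob guesses $\kappa$ within a factor of two and then $\theta_1$ among $O(1)$ values.

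*Product form of the slack.* With $a:=\xi_3-\theta'F$ and $b:=\eta_1-\theta\eta_2$, we have

$$\langle\xi,\eta\rangle=FG+\xi_1b+\eta_3a .$$

Apply (2) to $\xi^\pm$:

$$\pm b+\eta_3\,a(\xi^\pm)/\ell\ \ge\ -\kappa|G|-2\ell^5 .$$

Adding the two inequalities at $\eta^\pm$ gives $|a(\xi^+)+a(\xi^-)|\lesssim\kappa\kappa'\ell$. With $\mu:=a(\xi^+)/\ell$, this yields the first bound below. The second follows from the first and from (2) at $\eta^\pm$:

$$|b+\mu\eta_3|\lesssim\kappa|G|+\kappa\kappa'|\eta_3|+\ell^5,\qquad|a-\mu\xi_1|\lesssim\kappa'|F|+\kappa\kappa'|\xi_1|+\ell^5.\tag{3}$$

Fix a small constant $\zeta$ and a large constant $K$. Call $y'\in N$ *regular* if $F\ge K(\kappa|\xi_1|+\ell^2)$, and define regular points of $N'$ likewise. For regular pairs, (2) and (3) give

$$\langle y',w'\rangle=(1+O(1/K))\,FG.\tag{4}$$

Bob can estimate $\theta'$. Let $d_0\ge\tau$ be the distance from $0$ to the nearer end of the range of $\xi_1$ on $N$. He guesses that end and a power of two $d\in(d_0/2,d_0]$. Let $u_1$ be the abscissa at distance $d$ from that end.

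The width of the section $\xi_1=u$, under any linear form, is concave in $u$. So the widths at $0$ and $u_1$ agree within a factor of two. By (3), the width at $0$ under $\xi_3-\theta'\xi_2$ is $O(\kappa')$ times the width under $\xi_2$. A chord of the section at $u_1$ with maximal $\xi_2$-extent therefore has slope $\tilde\theta'=\theta'+O(\kappa')$. Likewise Alice obtains $\tilde\theta=\theta+O(\kappa)$.

Put $Z_0:=\Pi\cap\{|\xi_1-u_1|\le d\}$. It contains $0$. Averaging a point of $Z_0$ with a point of $\Pi$ of opposite abscissa shows that $F\le3\xi_2^0$ on $Z_0$.

*Test points.* For shadows $r,t$, let $\Phi(y',t)$ be the minimum of $\langle y',w''\rangle$ over $w''\in W$ with shadow $t$. Let $\Psi(w',r)$ be the minimum of $\langle y'',w'\rangle$ over $y''\in X$ with shadow $r$.

Suppose that $y',y''$ have shadow $r$ and that $w',w''$ have shadow $t$. Then $y''-y'$ is supported on coordinates 3, 4, and $w''-w'$ on coordinates 0, 1, so they are orthogonal. Since $\langle y'',w''\rangle\ge0$, we obtain

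$$\langle y',w'\rangle\le\Phi(y',t)+\Psi(w',r).\tag{5}$$

Let $\Gamma$ consist of $0$ and the numbers $\pm(1+\zeta^3)^i$ with magnitude in $[\sigma,100]$. Alice's *test points* are $r=(u,h_r-\tilde\theta u)$, and Bob's are $t=(v,h_t-\tilde\theta'v)$, where $u,v,h_r,h_t\in\Gamma$. There are $O(\Delta^2)$ of each. A test point is *admissible* if it is the shadow of a regular point; fix one, $y(r)\in N$ or $w(t)\in N'$. At these points $F=(1+O(1/K))h_r$ and $G=(1+O(1/K))h_t$. By (4) and (5), each admissible pair satisfies

$$\Phi(y(r),t)\ge0.4\,h_rh_t\qquad\text{or}\qquad\Psi(w(t),r)\ge0.4\,h_rh_t.\tag{6}$$

By the minimax theorem, either some distribution on $t$ gives the first inequality with probability at least $1/2$ for every $r$, or the symmetric statement holds. Assume the former; otherwise the players exchange roles. Sampling, as in [1], gives a set $\mathcal T$ of $O(\log\Delta)$ admissible points $t$ such that every admissible $r$ satisfies the first inequality for some $t\in\mathcal T$. Bob guesses $\mathcal T$. By linear programming he can evaluate

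$$E(y'):=\max_{t\in\mathcal T}\Phi(y',t)/h_t.$$

Let $y'\in N$ have shadow $z\in Z_0$, with $(1+\zeta^2)z\in\Pi$ and $F\ge2K(\kappa|\xi_1|+\ell^2)$. We claim that

$$F/4\le E(y')\le2F.\tag{7}$$

The upper bound follows from (4). For the lower bound, suppose first that $0<|\xi_1|<\sigma$. Move $y'$ by $O(\sigma/\tau)$ towards a point with $\xi_1=\mp\tau$, until $\xi_1=0$. This changes $F$ and $E$ by $o(\ell^2)$ and at worst halves the margin $\zeta^2$. So we may assume $\xi_1=0$ or $|\xi_1|\ge\sigma$.

Rounding up gives a test point $r=\alpha z+(0,\beta)$ with $1\le\alpha\le1+\zeta^3$ and $0\le\beta\lesssim\zeta^3F$. It lies in the convex hull of $0$, $(1+\zeta^2/2)z$ and $(0,\xi_2^0)$, so it is admissible. Take its $t\in\mathcal T$, and put $y'':=y+(y(r)-y)/\alpha$. Since $\Phi(\cdot,t)$ is concave and nonnegative, $\Phi(y'',t)\ge0.4h_rh_t/\alpha$.

The points $y'$ and $y''$ are regular and have the same coordinate 1. The pairing of their difference with a vector of $W$ thus depends only on its shadow. By (4),

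$$\Phi(y',t)-\Phi(y'',t)=\langle y'-y'',w(t)\rangle=O(\zeta^3+1/K)\,Fh_t .$$

This proves (7).

*Search.* Bob now runs the following cutting plane method.

**Algorithm $A_1$**

- *Step 0:* Set $Z:=Z_0$.
- *Step 1:* Using an approximating ellipse, find a set $\mathcal N$ of $O(1)$ points with $\mathcal N+\zeta^2(Z-Z)\subset Z\subset\mathcal N+\zeta(Z-Z)$. Evaluate $E$ at a point of $N$ above each.
- *Step 2:* Find an affine $\lambda$ with $E/2\le\lambda\le4E$ on $\mathcal N$. Add the cut $\lambda\le\frac1{200}\max_{\mathcal N}\lambda$ to $Z$ and return to Step 1.

Let $\delta:=\max_ZF$, and let $l$ be the $\xi_1$-width of $Z$. Suppose that $0\in Z$ and

$$\delta\ge4K\zeta^{-2}(\kappa l+\ell^2).\tag{8}$$

On $\mathcal N$ we have $F\ge\zeta^2\delta-O(\sigma/\tau^2)$, so (7) applies. Thus $F$ is feasible in Step 2, and every feasible $\lambda$ satisfies $F/8\le\lambda\le8F$ on $\mathcal N$. By the covering property, these inequalities hold on $Z$ up to $O(\zeta\delta)$. Hence $\max_{\mathcal N}\lambda\in[\delta/9,8\delta]$, and the cut retains $0$ and at least halves $\delta$. Restricting the coefficients of $\lambda$ to $O(\tau^{-2})$ and rounding the cut to multiples of $\sigma$ does not affect this, and keeps encoding lengths polynomial.

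So (8) fails after $O(\Delta)$ iterations, and Bob guesses when. If then $l\le\ell$, a vertical line through $Z$ suffices. Otherwise $\delta\lesssim\kappa l$, and the chord joining a leftmost and a rightmost point of $Z$ has slope $-\theta+O(\kappa)$. □

### 3.2 Coordination problem

Theorem 5 does not tell the players whose list is right. They can find out, without error, by applying it at two scales. Put $\tau_2:=\tau^{41}$ and $\tau_3:=\tau_2^{41}$. The *family* of a $\tau_2$-name consists of the computed $\tau$-name of its representative and the list $L_\tau$ of that representative. Names are coded as integers.

**Algorithm $A_2$** (rational inputs $y\in\mathcal C\cap\square$ and $w\in\mathcal C^*\cap\square$)

- *Step 0:* Alice computes a $\tau_2$-name of $y$, its representative $y_2$, and a $\tau$-name of $y_2$. Bob does the same, obtaining $w_2$.
- *Step 1:* Alice takes the union of the families of her $\tau_2$-name and of all entries of $L_{\tau_2}(y)$ that have a representative. She sends the least prime modulo which its members are distinct. Bob does the same.
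- *Step 2:* They exchange the residues of their $\tau$-names modulo both primes. Alice announces whether Bob's residues occur in $L_\tau(y_2)$. If so, they adopt Bob's name. Otherwise they adopt Alice's, which Bob looks up in $L_\tau(w_2)$.
- *Step 3:* Let $U$ be the adopted matrix. Put $V:=U/(4C_1)$ if it is Alice's, and $V:=\tau^{-1}U^{-T}$ if it is Bob's. Alice checks that $Vy'\in\square$ for all $y'$ that $y$ 2-dominates at scale $\tau_3$. Bob checks that $V^{-T}w'\in\sqrt\tau\,\square$ for all $w'$ that $w$ 2-dominates at that scale. Each outputs $V$, or *fails* if a lookup or check is unsuccessful.

**Theorem 6** *Algorithm $A_2$ exchanges $O(\log^2s)$ bits and, on inputs of length polynomial in $s$, takes time $2^{O(\log^2s)}$. If $\langle y,w\rangle\le4\tau_3$, both players output the same matrix.*

*Proof* Each prime must avoid the divisors of $2^{O(\log^2s)}$ differences of length $O(s)$, and the checks are linear programs. This gives the bounds.

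By Theorem 5 at scale $\tau_2$, one player has listed the other's $\tau_2$-name. That player's prime separates all members of the two true families, so Step 2 produces no false match. Since $\langle y_2,w_2\rangle\le4\tau_2\le\tau^{40}$, Theorem 5 at scale $\tau$ shows that both adopt the same name.

Suppose that it is Alice's, and let $y',w'$ be as in Step 3. Then $y_2$ 4-dominates $y'$, so $|Uy'|\le4C_1$. Also $\langle y_2,w'\rangle\le4\tau_2\le\tau$, so $|U^{-T}w'|\le\tau$. Both checks succeed, as $4C_1\tau\le\sqrt\tau$. The other case is symmetric. □

From now on $y$ and $w$ range over integer generators of $\mathcal C$ and $\mathcal C^*$, of norm at most $2^B$ with $B=O(s)$. Fix a small constant $c$ and a constant $\rho\le c/24$, both powers of two. Define

$$\lambda_k:=4^B\rho^k,\qquad k=0,\dots,\bar k,$$

where $\bar k=O(s)$ is the first index with $5\lambda_{\bar k}<1$.

*Run $k$* seeks a common matrix $M$ with $My\in\square$ and $M^{-T}w\in\lambda_k\square$. It starts from $M_0:=2^{-B}I$ and $\beta_0:=\lambda_0$. While $\beta_t>\lambda_k$, it performs the following *jump*.

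Put $r_t:=c\lambda_k/\beta_t$, and let $\tau$ be the least power of four with $\tau_3\ge\sqrt{r_t}$. The players' *current vectors* are $M_ty$ and $\beta_t^{-1}M_t^{-T}w$. They take $\tau_3$-names of these, relative to $M_t\mathcal C$ and its dual, and apply $A_2$ to the representatives. They set $M_{t+1}:=VM_t$ and $\beta_{t+1}:=\sqrt\tau\beta_t$.

Each player keeps a private copy of $M_t$. Step 3 keeps that player's current vector in $\square$, whatever messages arrive. A player who fails sends dummy messages and outputs a failure symbol. Otherwise the output is the last $M_t$.

Each jump reduces $\log(1/r_t)$ by a fixed fraction. A run therefore has $O(\log s)$ jumps, a transcript of $O(\log^3s)$ bits, and matrices of length $O(s)$.

Partition $\square$ into cubes of constant side at most $c\rho/20$. Call two cubes $Q_A,Q_B$ *close* if the inner product is at most $c\rho$ on $Q_A\times Q_B$. Otherwise it is at least $c\rho/2$ there. The next theorem shows that a run can be verified from the output of the preceding one.

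**Theorem 7** *There is an algorithm, the referee, with running time $2^{O(\log^2s)}$ and the following property. It receives an invertible $M$ of length $O(s)$, close cubes $Q_A,Q_B$, a transcript of run $k$, and a hint of $O(\log^2s)$ bits from each player. It blames one player or outputs a matrix.*

*If $My\in Q_A$ and Alice's messages are her true responses, she has a hint, depending only on $y$, $M$ and the transcript, for which she is not blamed and any matrix returned is her output. The same holds for Bob if $\lambda_{k-1}^{-1}M^{-T}w\in Q_B$.*

*Proof* Call a player satisfying these conditions *honest*. The referee follows the jumps and maintains $M_t$. We show by induction that this is the matrix of any honest player.

Put $H:=M_tM^{-1}$. The current vector of an honest Alice lies in $H\square$, and that of an honest Bob lies in $(\lambda_{k-1}/\beta_t)H^{-T}\square$. As the dimension is five, the third singular values of these two matrices have product

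$$\lambda_{k-1}/\beta_t=r_t/(c\rho)\lesssim\tau_3^2 .$$

So one of the two sets is within $O(\tau_3)$ of a two-dimensional subspace, which column pivoting finds. Suppose that it is Bob's set; the other case is symmetric.

By Theorem 4, his $\tau_3$-name is in a computable list of size $O(s^2)$, and his hint gives its index. The referee computes the representative $\hat w$ and makes two checks:

- $\langle y',\hat w\rangle\le2\tau_3$ for all $y'\in M_t\mathcal C\cap\square\cap HQ_A$;
- Bob's messages in this jump are those prescribed for input $\hat w$.

If $\hat w$ does not exist or a check fails, it blames Bob. Otherwise it simulates Bob's output. It blames Alice if that output is a failure, and updates $M_t$ if not.

An honest Bob passes. Indeed, closeness bounds the pairing of his current vector with each such $y'$ by $r_t\le\tau_3$, and (1) gives the first check. The simulated output is then his own.

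Now suppose that Alice is honest and the checks pass. By (1), her representative satisfies $\langle\hat y,\hat w\rangle\le4\tau_3$. The jump is a true execution of $A_2$ on $(\hat y,\hat w)$. By Theorem 6, the simulated Bob does not fail and obtains her matrix. □

### 3.3 Global formulation

We use *discrete registers*, which have finite domains, and *real registers*, which range over $[-1,1]$. A *term* is a function of boundedly many discrete registers, possibly multiplied by one real register. An *axiom* is an inequality $g\ge0$ in which $g$ is a sum of terms. We always include $1\ge0$ and the bounds on real registers. An equation counts as two axioms.

The unknown of our linear program is a linear functional $\mathbb E$ on the span of the terms. Its constraints are

$$\mathbb E[\omega g]\ge0,\tag{9}$$

for every axiom $g\ge 0$ and every indicator $\omega$ of an assignment to at most $R$ discrete registers. Here $R$ is a large absolute constant, and terms may involve as many registers as these products require. The size is polynomial in the numbers of registers and axioms and in the domain sizes. Evaluation at any assignment that satisfies the axioms is feasible.

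Write $g\preceq g'$ if (9) implies $\mathbb E[\omega(g'-g)]\ge0$ for all indicators $\omega$ on boundedly many registers. Such relations can be added, multiplied by indicators or averages of indicators, and proved by cases on boundedly many registers. Case distinctions below are nested to bounded depth, so one constant $R$ suffices.

Let $n=2^{O(\log^2s)}$ bound the number of inputs and gates of every circuit used below. Put $d:=\lceil\log n\rceil$, and take a prime $q$ of order $n^4$, with a large implied constant.

Let $X$ be a string of at most $n$ binary registers. For every seed $(a_1,\dots,a_d)\in\mathbb F_q^d$, build a binary hash tree [19] over $X$, padded with zeros. A node at height $i$ is a register equal to its left child plus $a_i$ times its right child, and this rule is an axiom. The register is shared by all seeds with the same $a_1,\dots,a_i$. There are $2^{O(\log^4s)}$ registers per string.

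Given a reference value $X^*$, call a register *wrong* if it differs from its value at $X^*$. Let $D(X)$ count the wrong entries of $X$. Let $e(X)$ be the fraction of seeds whose root is not wrong. References occur only in the analysis.

**Theorem 8** *Let $\nu:=8n^2d/q$.*

i) *$1-e(X)\preceq D(X)$ and $4n\,e(X)D(X)\preceq\nu(1-e(X))$.*

ii) *Let a circuit of fan-in two compute $Y$ from $X$. Include its gates as registers and their rules as axioms. For every $t$, include hash trees for the string formed by $X$ and the first $t$ gates. Then $D(Y)\preceq4nD(X)$.*

*Proof* i) A wrong node has a wrong child, which gives the first relation.

Fix a leaf, and let $b_i$ indicate that its ancestor at height $i$ is wrong. Telescoping gives

$$b_0(1-b_d)\preceq\sum_{i<d} b_0b_i(1-b_{i+1}).$$

Fix $a_1,\dots,a_i$ and the values of the leaf and of the two children of the ancestor at height $i+1$. If a child is wrong, at most one $a_{i+1}$ makes the parent right. Averaging over seeds and summing over leaves gives $eD\preceq(d/q)D$. Consequently

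$$D\preceq2(1-e)D\preceq2n(1-e),\tag{10}$$

and the second relation follows.

ii) Let $e_t,D_t$ refer to the $t$-th string. A wrong gate has a wrong input, so $D_{t+1}\preceq2D_t$. By i),

$$1-e_{t+1}\preceq(1-e_t)+e_tD_{t+1}\preceq\Big(1+\frac{\nu}{2n}\Big)(1-e_t).$$

As $\nu\le1$, we get $1-e_t\preceq2(1-e_0)\preceq2D(X)$ for all $t$. Now apply (10) to the last string. □

We also need a device for linear relations. Suppose that a circuit computes a rational subspace $\mathcal V$ of bounded ambient dimension. Let its output $Y$ hold the binary digits of an orthogonal basis $(n_j)$ of $\mathcal V^\perp$, padded with zero vectors. We take integer vectors scaled by powers of two to norm in $[1/2,1]$. To *impose* $v\in\mathcal V$ on real registers means to add the axioms $\langle n_j,v\rangle=0$.

If $\pi$ is orthogonal to the reference subspace, then $\pi=\sum_j\alpha_jn_j^*$ with $|\alpha_j|\lesssim|\pi|$. Modulo the axioms, $\langle\pi,v\rangle=\sum_j\alpha_j\langle n_j^*-n_j,v\rangle$. Hence

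$$\langle\pi,v\rangle\succeq-O(|\pi|)\,D(Y).\tag{11}$$

*Proof of Theorem 1* The program has the following registers and axioms. All strings and circuits carry the hash trees of Theorem 8.

1. For each partial transcript $T$ of each run, a bit $\chi_T$ says that Alice's messages in $T$ are her true responses. It is 1 at the root. It is the sum over its children where Alice speaks, and is inherited by its children where Bob speaks.
2. For each complete $T$, a string $X_T$ codes Alice's output $M$, and a real vector $v_T$ holds $My$. If she fails or $\chi_T=0$, they hold the failure symbol and $0$. For run 0, an axiom fixes $X_T$ to the code of $M_0$.
3. For complete transcripts $T,T'$ of consecutive runs, a register holds a cube containing $v_T$ and Alice's hint. Axioms say that $v_T$ lies in this cube.
4. For each such pair, a circuit on $(X_T,X_{T'})$ imposes $(v_T,v_{T'})\in\{(Mz,M'z):z\in\mathbb R^5\}$.
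5. For each such pair, and each choice of close cubes and hints, a circuit runs the referee on $X_T$ and $T'$. Suppose that $\chi_T\chi_{T'}=1$ and that the register of item 3 holds the chosen cube and hint of Alice. Under this condition, axioms say that Alice is not blamed, and that any matrix returned equals $X_{T'}$ bit by bit.
6. For each complete $T$ of run $\bar k$, a circuit on $X_T$ imposes $v_T\in M\operatorname{span}\{z\in\mathbb Z^5:Mz\in\square\}$. This span is found by boundedly many integer programs in dimension five.

On a failure symbol, the circuits of items 4 and 6 impose nothing, and that of item 5 blames Bob.

There are $2^{O(\log^3s)}$ strings and circuits of these types, so the program is generated in time $2^{O(\log^4s)}$. Project it to $2^B\,\mathbb E[v]$, where $v$ is the vector of run 0. By Theorem 7, every generator $y$ gives an assignment satisfying the axioms. The projection therefore contains $\mathcal C$.

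For the converse, fix a feasible $\mathbb E$ and a generator $w$ of $\mathcal C^*$. Let $\mathcal T_k$ be the set of complete transcripts of run $k$ in which Bob responds truly. Item 1 gives $\sum_{T\in\mathcal T_k}\chi_T=1$.

For $T\in\mathcal T_k$, use Bob's output $M^*$ as the reference for $X_T$, and put

$$e_T:=e(X_T),\qquad S_T:=\langle (M^*)^{-T}w,\,v_T\rangle .$$

If Bob fails, put $e_T:=S_T:=0$. In both cases $\pm S_T\preceq5\lambda_k$. Define

$$t_k:=\sum_{T\in\mathcal T_k}\mathbb E[\chi_Te_TS_T],\qquad\mu_k:=\sum_{T\in\mathcal T_k}\mathbb E[\chi_T(1-e_T)]\ge0 .$$

Then $\mu_0=0$, and $t_0$ is the pairing of $w$ with the projected point. We must show that $t_0\ge0$.

Fix $T\in\mathcal T_{k-1}$ and $T'\in\mathcal T_k$, abbreviate to $e,e',S,S'$, and argue under the condition $\chi_T\chi_{T'}=1$. We have

$$eS-e'S'=ee'(S-S')+e(1-e')S-(1-e)e'S'.\tag{12}$$

The third term, with its sign, is $\succeq-5\lambda_k(1-e)$.

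The first term vanishes if Bob fails in either run. Otherwise $S-S'$ vanishes on the reference subspace of item 4. By (11) and Theorem 8,

$$ee'(S-S')\succeq-O(\nu\lambda_{k-1})\big((1-e)+(1-e')\big).$$

For the second term we may assume that Bob does not fail in $T$. Take his true cube and hint, and distinguish cases on the register of item 3. If the cubes are not close, then $S\succeq c\lambda_k/2$.

If they are close, let $Y$ be the referee's output. We claim that $1-e'\preceq D(Y)$. This is clear when a bit of the verdict is wrong. When the verdict is right, it does not blame Bob, by Theorem 7, or Alice, by item 5. The matrix returned then equals $X_{T'}$, and its reference value is Bob's output. So $1-e'\preceq D(X_{T'})\preceq D(Y)$, which proves the claim. Theorem 8 now gives $e(1-e')\preceq\nu(1-e)$. In all cases,

$$e(1-e')S\succeq\tfrac c2\lambda_k\,e(1-e')-6\nu\lambda_{k-1}(1-e).$$

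Insert these bounds in (12), use $e(1-e')\succeq(1-e')-(1-e)$, and sum over $T,T'$. Since $\nu$ is much smaller than $c\rho$, and $\rho\le c/24$,

$$t_{k-1}-t_k\ge\tfrac c4\lambda_k\mu_k-6\lambda_k\mu_{k-1}\ge\tfrac c4(\lambda_k\mu_k-\lambda_{k-1}\mu_{k-1}).$$

Hence $t_0\ge t_{\bar k}+\frac c4\lambda_{\bar k}\mu_{\bar k}$.

Finally, let $M^*$ be an output of Bob in run $\bar k$. If $z\in\mathbb Z^5$ and $M^*z\in\square$, the integer $\langle z,w\rangle$ has magnitude at most $5\lambda_{\bar k}<1$, so it is zero. Thus $S_T$ vanishes on the reference subspace of item 6. By (11) and Theorem 8, $t_{\bar k}\ge-O(\nu\lambda_{\bar k})\mu_{\bar k}$. Therefore $t_0\ge0$. □

## 4 Consequences and limits

*Proof of Theorem 2* Let $\epsilon$ be a small power of two, and put $\mathcal G:=\epsilon\mathbb Z^m\cap[0,1]^m$. Let $\tilde\gamma(w)$ be a computed value of length $O(\log(1/\epsilon))$ within $\epsilon^4$ of $\gamma(w)$. Define

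$$P:=\{y\ge0:\ \langle w,y\rangle\ge\tilde\gamma(w)-\epsilon^4-\epsilon\langle w,w\rangle\ \text{ for all }w\in\mathcal G\}.$$

Clearly $\mathcal F\subset P$. Rounding weights down to $\mathcal G$ shows that $P\subset\mathcal F-O(\epsilon)\mathbf 1$. By Theorem 1, and after rescaling $\epsilon$, it remains to separate exactly over $P$.

Given $y\ge0$, we must find a constraint $w^*\in\mathcal G$ of least slack. Up to an additive constant, the slack is within $\epsilon^4$ of

$$\phi(w):=\langle w,y\rangle-\gamma(w)+\epsilon\langle w,w\rangle .$$

Let $w\ne w^*$ in $\mathcal G$ be congruent to $w^*$ modulo $2\epsilon$. Their midpoint is in $\mathcal G$, so strong convexity gives

$$\phi(w^*)-2\epsilon^4\le\tfrac12(\phi(w)+\phi(w^*))-\epsilon^3 .$$

Hence $\phi(w)\ge\phi(w^*)+\epsilon^3$. It therefore suffices to minimize $\phi$ to within $\epsilon^3/2$ on each of the $2^m$ congruence classes, and to compare the resulting slacks exactly.

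Problem $(P_W)$ supplies values and approximate subgradients of $\phi$ to any accuracy. With such an oracle, approximate convex integer minimization in fixed dimension takes polynomial time; see [11, Sect. 6.7] and, for inexact oracles, [14]. □

If $f_i\ge\delta>0$ on $\Omega$, add the constraints $y\ge\delta\mathbf 1$. Under the hypotheses of Theorem 2, $(P_M)$ then becomes a single *linear* multiplicative problem with the same number of factors. Its optimal value is correct within a factor $(1+\epsilon/\delta)^m$.

Theorem 1 also applies to integer hulls. For example, the convex hull of the integer points in the ball of integer radius $r$ about the origin of $\mathbb R^4$ has an exact formulation of size $2^{O((\log\log r)^4)}$.

The next consequence needs no computational hypothesis. It bounds the incidence data stored in vertex enumeration with four factors. The ratio involved is closely related to the fatness of 4-polytopes [7].

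**Theorem 9** *A 4-polytope with $n_0$ vertices, all integral and of norm at most $2^s$, and with $n_3$ facets, has at most $s^{O(\log s)}(n_0+n_3)$ vertex–facet incidences $(s\ge2)$.*

*Proof* Homogenize, and scale the vertices and facet normals into $\square$. Choose $\tau=2^{-O(s)}$ below a quarter of every nonzero slack. Vertices with a common $\tau$-name 4-dominate each other, so they lie on the same facets and coincide. The same holds for facets. In Theorem 5, the separation hypothesis affects only the running time. Charge each incidence to the member whose list contains a name of the other. □

*Proof of Theorem 3* Let $\Omega$ be the set of positive semidefinite matrices $(X_{ij})_{i,j=0}^2$ with $X_{00}=1$, $X_{11}\le1$ and $X_{22}\le9$. Let $f$ be $(X_{22},X_{11},-X_{12},-X_{02},X_{01})$, translated and scaled into $(0,1]^5$.

For $a,b\in[0,1]$, the weights $(1,a^2,2a,2b,2ab)$ give a valid inequality. At the rank-one matrix generated by $(1,u,z)$, with $u\in[0,1]$ and $z\in[0,3]$, its slack is proportional to $(z-au-b)^2$. By linear programming duality, as in [24], an $\epsilon$-formulation of size $r$ yields

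$$(z-au-b)^2+\epsilon'=\sum_{i=0}^r\alpha_i(u,z)\beta_i(a,b),$$

where $\epsilon'$ is a constant multiple of $\epsilon$. The factors are nonnegative and may be chosen semialgebraic. Discard zero terms and normalize $\sup\alpha_i=1$, so that $\beta_i\le10$.

Put $t:=\sqrt{2(r+1)\epsilon'}$. We may assume $t\le1$, since otherwise the bound holds. Define

$$A_{ij}:=\{\alpha_i\ge2^{-j}\},\qquad B_{ij}:=\{\beta_i>2^j\epsilon'\}.$$

Let $p_{ij}(t)$ be the measure of the triples $(u,a,b)\in[0,1]^3$ with $(u,au+b+t)\in A_{ij}$ and $(a,b)\in B_{ij}$. The identity gives $p_{ij}(0)=0$. At offset $t$ some product exceeds $2\epsilon'$, so $\sum p_{ij}(t)\ge1$, where $j$ takes $O(\log(1/\epsilon))$ values.

Let $\hat A,\hat B$ be the Fourier transforms of the indicators of $A_{ij},B_{ij}$ in their second variables. Then

$$p_{ij}(t)=\int e^{2\pi\mathrm i\omega t}\iint\hat A(u,\omega)\overline{\hat B(a,\omega)}\,e^{2\pi\mathrm i\omega au}\,du\,da\,d\omega .$$

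By Plancherel's theorem, the inner integral has magnitude at most $|\omega|^{-1/2}\|\hat A(\cdot,\omega)\|_2\|\hat B(\cdot,\omega)\|_2$. Since $|e^{2\pi\mathrm i\omega t}-1|\lesssim|\omega t|^{1/2}$, the Cauchy–Schwarz inequality gives $p_{ij}(t)-p_{ij}(0)\lesssim\sqrt t$. Thus $1\lesssim r\log(1/\epsilon)(r\epsilon)^{1/4}$, which implies $r\ge\epsilon^{-1/6}$ for small $\epsilon$. □

## 5 Conclusions

With at most four factors and a polynomial-time solver for weighted sums, the semi-infinite description of the outcome set can be replaced by a lifted system of size quasi-polynomial in the input length and $\log(1/\epsilon)$. With five factors this can fail. The dimension enters the proof in two places: the planar shadows in (5), and the third singular value in Theorem 7.

The result concerns representation. Its constants are far too large for computation, and the linear multiplicative problem that it produces belongs to an NP-hard class [18]. Whether polynomial size can always be attained with four factors is not settled here.
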